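# Ties, Leads, and the Exact Cost of Measuring Majority-Vote Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two calls per example bound the accuracy of a $K$-vote majority but do not determine it. We ask how well this accuracy can be estimated from $T$ calls in total, when calls may be allocated sequentially and the distribution of success probabilities is arbitrary. Let $D$ be the slope of the majority polynomial at $1/2$, so that $D^2\sim2K/\pi$. For $K=5,7,9$ and every odd $K\ge131$, the minimax mean squared error is $(1+o(1))D^2/(4T)$ as $T/K\to\infty$. For every other odd $K\ge5$, we determine the constant within one percent. This is already the minimax risk for populations of identical examples, so heterogeneity adds nothing to the leading term. The optimal procedure calls each example until its answers tie or one side has a prescribed lead. The best design with a common number of calls per example has risk asymptotic to $K/(4T)$, larger by a factor tending to $\pi/2$. For $K\ge7$, no design that fixes an example's calls before seeing its answers is optimal.

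## 1 Introduction

Majority voting over repeated LLM calls trades computation for accuracy (Wang et al., 2023). Measuring that trade also takes computation. Liu (2026a) showed that two scored calls per validation example give sharp bounds on accuracy at every voting budget. These bounds have a width that more examples cannot remove, up to $1/8$ for three votes. How much could be gained by spending the same number of calls differently?

Calls must serve two purposes. Many examples are needed to represent the population, and many calls on one example are needed to learn how its majority behaves. Running the $K$-vote majority on $T/K$ examples has worst-case mean squared error $K/(4T)$. If all examples were known to share one success probability, pooling the calls would reduce this to about $K/(2\pi T)$. For other populations, the pooled estimate is generally inconsistent.

We show that the smaller risk is attainable with no assumption on the population. The construction is a stopping rule whose expected final lead of correct over incorrect answers is exactly proportional to the majority's advantage over chance. The estimate is then a rescaled count: correct calls minus incorrect calls, divided by the number of examples. A third-moment inequality shows that no population is harder for this estimate than a population of fair coins.

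This gives the exact minimax constant at five, seven and nine votes and at all large budgets. At most of the budgets from 11 to 129, our bounds differ by a factor $121/120$. At three votes they differ by $256/243$. A separate lower bound shows that reacting to the answers on the current example is necessary.

## 2 Related work

Liu (2026a) derives the two-call bounds. Liu (2026b) shows that a fixed number of calls per example identifies the vote-accuracy curve up to that budget, and in general no further, and gives unbiased estimators. Nowak (2025) balances examples against repeats for self-consistency. Lin et al. (2026), extending work of Zhang and Amini, find minimax rates for infinite-vote accuracy under margin conditions, with a common number of calls per example. They also report results of Sarkar and Baichoo on finite-budget confidence bands for a fixed question list, which are tight up to logarithms. We know of no earlier exact constant for finite-vote accuracy under unrestricted allocation.

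Lee and Valiant (2021) estimate the fraction of positively biased coins under a known gap. They use stopped random walks and linear programs over stopping rules, and obtain optimal rates. Giles and Haji-Ali (2019) use adaptive inner sampling for nested expectations, and Nguyen (2026) separates adaptive from preassigned rates. Early stopping is also used to make a deployed vote cheaper (Aggarwal et al., 2023; Boyarskaya and Ipeirotis, 2021). Our target remains the accuracy of the ordinary $K$-vote majority.

Unbiased estimation from stopped Bernoulli paths goes back to Girshick, Mosteller and Savage (1946). DeGroot (1959) studies estimators that attain the information bound of Wolfowitz (1947) at one success probability. At $1/2$, such an estimator must be affine in the final lead, and this is our starting point. Assigning a stopping height to each excursion is a familiar device in Skorokhod embedding (Obłój, 2004). The new steps are heights that reproduce the majority polynomial and a variance bound over all populations.

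## 3 Validation procedures and the information bound

We use the model of Liu (2026a). Examples have independent success probabilities with an unknown law $\Pi$ on $[0,1]$. Given its success probability $q$, an example produces independent calls. For $K=2n+1\ge3$, the target is

$$
V_n(\Pi)=\int P_n(q)\,d\Pi(q),\qquad P_n(q)=\mathbb P\{\mathrm{Bin}(K,q)>n\}.
$$

A *procedure* makes at most $T$ calls and observes only their correctness. It may randomize, and it may direct each call to a new or an earlier example on the basis of all previous outcomes. The minimax risk is

$$
R_K(T)=\inf_{\text{procedures}}\ \sup_\Pi\ \mathbb E_\Pi\{\hat V-V_n(\Pi)\}^2 .
$$

On one example, let the *lead* $S_t$ be the number of correct calls minus the number of incorrect calls among the first $t$. Put

$$
x=2q-1,\qquad z=1-x^2,\qquad c_j=4^{-j}\binom{2j}{j},\qquad D_j=\sum_{i\le j}c_i=(2j+1)c_j,
$$

and write $D=D_n$. A tie at time $2j$ has probability $c_jz^j$. The ratio $D_j^2/(2j+1)$ decreases to $2/\pi$. The majority's advantage $g(x)=2P_n(q)-1$ satisfies

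$$
g(x)=x\sum_{j=0}^nc_jz^j,\qquad g'(x)=Dz^n. \tag{1}
$$

The first identity sums the standard increments $P_j-P_{j-1}=c_jz^jx/2$ (see Liu, 2026b). The second is the derivative of a binomial tail.

**Proposition 3.1.** *For $T>\pi^2K$,*

$$
R_K(T)\ge\frac{D^2}{4T}\cdot\frac{1-\pi\sqrt{K/T}}{1+\pi\sqrt{K/T}}.
$$

Appendix A.1 gives the proof, a standard information argument. It uses only populations of identical examples, for which allocation is irrelevant. The main question is whether arbitrary populations force a larger constant.

## 4 Sharp minimax risk

For odd $K\ge3$, define

$$
\gamma_K=\begin{cases}
1,&K\in\{5,7,9,13,21,23,25\}\text{ or }K\ge131,\\
256/243,&K=3,\\
121/120,&\text{otherwise.}
\end{cases}
$$

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every odd $K\ge3$ and $T\ge CK$,*

$$
R_K(T)\le\gamma_K\,\frac{D^2}{4T}\left(1+C\sqrt{\frac KT\log\frac TK}\right).
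$$

*In particular, $4TR_K(T)/D^2\to1$ as $T/K\to\infty$, uniformly over budgets with $\gamma_K=1$.*

The proof is in Appendices A.4 and A.5. The procedure applies one stopping rule to successive examples until the $T$ calls are spent. If it opens $N$ examples, it reports

$$
\hat V=\frac12+\frac{\#\text{correct calls}-\#\text{incorrect calls}}{2bN}, \tag{2}
$$

clipped to $[0,1]$. The integer $b\ge2$ is a parameter of the rule. Every completed example receives at least two calls, so the procedure needs no more labels than a two-call design of the same cost.

### 4.1 The tie rule

Let

$$
p_j=\mathbb P\Bigl\{\max_{t\le2j}|S_t|<b\ \Big|\ S_{2j}=0\Bigr\},\qquad a_j=\frac b{p_j}.
$$

All paths ending in a tie at time $2j$ are equally likely, so $p_j$ does not depend on $q$. Round $a_j$ randomly and independently to a neighboring integer $A_j$, with $\mathbb EA_j=a_j$. Starting from the tie at time zero, the *tie rule* acts as follows at a tie at time $2j$.

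1. If $j>n$, or if $|S|$ has previously reached $b$, stop.
2. Otherwise keep calling until the next tie or until $|S|=A_j$. In the second case, stop.

Let $\tau$ be the number of calls made, and put $\psi_j=\mathbb EA_j^3/a_j$.

**Proposition 4.2.** *For every $x\in[-1,1]$, the tie rule satisfies*

$$
\mathbb E_xS_\tau=b\,g(x),\qquad
\mathbb E_x\tau=b\sum_{j=0}^nc_jz^j,\qquad
\mathbb E_xS_\tau^3=bx\sum_{j=0}^nc_jz^j\psi_j .
$$

By (1), the majority's advantage is $x$ times an expected number of ties. The rule uses only a fraction $p_j$ of the ties at time $2j$, and it compensates by raising the stopping height from $b$ to $b/p_j$. Appendix A.2 gives the calculation.

For five votes, take $b=2$. Make two calls and stop if they agree. Otherwise make two more and stop if those agree. Otherwise continue until the next tie or a lead of three on either side. The limiting worst-case value of $T$ times the risk is $225/256$. For direct voting it is $5/4$, so the rule saves about 30% of the calls.

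### 4.2 A third-moment criterion

The risk of (2) is governed by the product of the mean number of calls and the variance of $S_\tau/b$. We therefore seek rules with

$$
\mathbb E_xS_\tau=b\,g(x)\ \text{ for all }x,\qquad
\mathbb E_\Pi\tau\cdot\mathbb E_\Pi(S_\tau/b)^2\le\gamma D^2\ \text{ for all }\Pi. \tag{3}
$$

For fair coins, $\mathbb E_0S_\tau^2=\mathbb E_0\tau=bD$, so the product equals $D^2$. Biased examples stop sooner but can end with larger leads. The next result controls this trade. Call a rule *symmetric* if it depends only on the path of $|S|$ and independent randomness.

**Proposition 4.3.** *Let $\tau$ be a symmetric rule with $|S_t|$ bounded for $t\le\tau$ and $\mathbb E_xS_\tau=b\,g(x)$. Suppose that, for some $\lambda\ge1$,*

$$
\mathbb E_xS_\tau^3\le(1+2n\lambda)\,\mathbb E_xS_\tau\qquad(0<x<1).
$$

*Then (3) holds with $\gamma=\lambda^2/(2\lambda-1)$.*

The proof is in Appendix A.3. Taking $\lambda=1$, the inequality $\mathbb E_xS_\tau^3\le K\,\mathbb E_xS_\tau$ gives the exact constant. If $b$ is too large, every stopping height is large. If $b$ is too small, few ties survive and the later heights grow too quickly. For $K\ge131$, any integer $b\ge10$ with $1.3\le K/b^2\le1.6$ works.

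### 4.3 Smaller budgets from the same sample

The tie rule is used for every $K$ except 7 and 9, which use the finite rules of Appendix B.2. It also estimates the earlier part of the curve. For $I\subseteq\{0,\dots,n\}$, score an example by $S_\tau/b$ if its final excursion began at a time $2j$ with $j\in I$, and by zero otherwise. The proof of Proposition 4.2 shows that this score has mean $x\sum_{j\in I}c_jz^j$.

The choice $I=\{0,\dots,m\}$ estimates $2V_m-1$, and $I=\{l+1,\dots,m\}$ estimates $2(V_m-V_l)$. Appendix A.5 covers these scores. Thus each accuracy and each gain up to budget $K$ is estimated within the bound of Theorem 4.1, from the same calls.

## 5 Designs that fix the calls in advance

Let $R_K^{\rm fix}(T)$ be the minimax risk when all examples receive one common number of calls, which may be optimized. Let $R_K^{\rm pre}(T)$ be the minimax risk when each example receives a single batch, whose size is chosen before its first call. This size may be random and may depend on earlier examples. The second class includes two-call validation with extra calls on a prespecified subset.

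**Theorem 5.1.** *For every odd $K\ge3$,*

$$
\lim_{T\to\infty}TR_K^{\rm fix}(T)=\frac K4,\qquad
\liminf_{T\to\infty}TR_K^{\rm pre}(T)\ge\eta_K\frac{D^2}4,
$$

*where*

$$
\eta_K=\frac34\Bigl(1-\frac1{9K^2}\Bigr)\Bigl(1+\frac{K-1}{\sqrt6\,(2K+1)}\Bigr)^2 .
$$

The sequence $\eta_K$ increases to $1.087\ldots$, and $\eta_7>1.012>121/120$. Hence, for every $K\ge7$, the procedure of Theorem 4.1 has a strictly smaller minimax constant than every such design.

**Proof idea: combine two perturbations.** Start from a beta population of width about $K^{-1/2}$. Short batches are best for detecting a linear change in its density, while a cubic change requires long batches. Both changes move $V_n$. Adding a suitable cubic term increases the change in $V_n$ while preserving the bound on information per call. Appendix A.6 gives the details.

## 6 Conclusion

Reallocating validation calls removes the identification error of the two-call design. Proposition 3.1 and Theorem 4.1 give the limit of this improvement: a worst-case mean squared error of about $K/(2\pi T)$. Reaching it requires stopping within examples, and at large budgets it takes a fraction $2/\pi$ of the calls needed by direct voting.

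The exact constant remains open at the finitely many budgets with $\gamma_K>1$. For three votes it lies between $9/16$ and $16/27$. All our comparisons are worst-case and assume conditionally independent calls. On nearly deterministic populations, the two-call bounds can still be the cheaper way to settle a particular decision.

## Appendix A. Proofs of main results

We use the van Trees inequality in the following form (Gill and Levit, 1995). Give the parameter $\theta$ of a smooth model the prior density $\varepsilon^{-1}\cos^2\{\pi\theta/(2\varepsilon)\}$ on $[-\varepsilon,\varepsilon]$. If the Fisher information is at most $I$ on this interval, every estimator of a smooth function $v(\theta)$ has Bayes risk at least

$$
\frac{\{\mathbb Ev'(\theta)\}^2}{I+\pi^2/\varepsilon^2}. \tag{4}
$$

### A.1 Proof of Proposition 3.1

If all examples have the same $x$, any procedure can be simulated from $T$ independent signs with mean $x$. Their Fisher information is $T/(1-x^2)$. By (1) and (4),

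$$
R_K(T)\ge\frac{D^2}4\,\frac{(1-\varepsilon^2)^{2n}}{T/(1-\varepsilon^2)+\pi^2/\varepsilon^2}
\ge\frac{D^2}4\,\frac{1-K\varepsilon^2}{T+\pi^2/\varepsilon^2}.
$$

Take $\varepsilon^2=\pi/\sqrt{KT}$. ∎

### A.2 Proof of Proposition 4.2

A rule with bounded lead has geometric tails uniformly in $x$. Its moments are therefore continuous in $x$, and by symmetry we may assume $0<x<1$.

Since every $A_i\ge b$, step 2 is executed at time $2j\le2n$ exactly when $S_{2j}=0$ and $\max_{t\le2j}|S_t|<b$. This event has probability $p_jc_jz^j$.

Put $r=(1-q)/q$. By gambler's ruin, an excursion with height $a$ ends at $a$ with probability $x/(1-r^a)$, and at $-a$ with probability $xr^a/(1-r^a)$. The difference is $x$, whatever the height. Hence, for odd $k$,

$$
\mathbb E_xS_\tau^k=x\sum_{j=0}^np_jc_jz^j\,\mathbb EA_j^k .
$$

Substituting $p_j=b/a_j$ gives the first and third identities. Wald's identity $\mathbb E_xS_\tau=x\,\mathbb E_x\tau$ gives the second. ∎

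### A.3 Proof of Proposition 4.3

Define the increasing concave function

$$
\kappa(v)=\min\{1+v/3,\ \sqrt{1+v}\},\qquad v\ge0.
$$

We first prove two inequalities.

**Step 1.** For an integer $a\ge1$ and $x=\tanh h\in(0,1)$,

$$
ax\coth(ah)\le\kappa\{(a^2-1)x^2\}. \tag{5}
$$

Take real parts in $a\coth(ah)=\sum_{k=0}^{a-1}\coth(h+i\pi k/a)$ and multiply by $x$. This gives

$$
ax\coth(ah)=1+\sum_{k=1}^{a-1}\frac{x^2}{x^2+z\sin^2(\pi k/a)}
\le1+x^2\sum_{k=1}^{a-1}\csc^2\frac{\pi k}a=1+\frac{(a^2-1)x^2}3 .
$$

Also $\sinh(ah)\ge a\sinh h$ and $\sinh^2h=x^2/z$, so

$$
a^2x^2\coth^2(ah)=a^2x^2+\frac{a^2x^2}{\sinh^2(ah)}\le a^2x^2+z=1+(a^2-1)x^2.
$$

**Step 2.** For $w\ge0$,

$$
\{1+\kappa(2w)\}\int_0^1e^{-wr^2}dr\le2. \tag{6}
$$

For $w\ge9/4$, the left side is at most $\sqrt\pi\,(1+\sqrt{1+2w})/(2\sqrt w)$. This expression decreases in $w$ and is below $1.98$ at $w=9/4$.

For $w=u^2\le9/4$, we use $1+\kappa(2w)\le2(1+w/3)$. It suffices to show that

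$$
\phi(u)=\frac u{1+u^2/3}-\int_0^ue^{-r^2}dr\ge0\qquad(0\le u\le3/2).
$$

The derivative $\phi'(u)$ has the sign of $\ell(w)=w+\log(1-w/3)-2\log(1+w/3)$. Here $\ell(0)=0$ and $\ell'(w)=w(1-w)/(9-w^2)$. Thus $\phi'$ changes sign at most once, from positive to negative, and $\phi$ is smallest at an endpoint. We have $\phi(0)=0$ and $\phi(3/2)=6/7-0.85618\ldots>0$.

**Step 3.** Fix $x=\tanh h\in(0,1)$ and put $d_a=\mathbb P_x(S_\tau=a)-\mathbb P_x(S_\tau=-a)$ for $a\ge1$. Reflecting paths shows that the two probabilities have ratio $e^{2ah}$. So $d_a\ge0$, and their sum is $d_a\coth(ah)$.

By Wald's identity, the weights $\omega_a=ad_a/(x\,\mathbb E_x\tau)$ sum to one. The hypothesis says that $\sum_a\omega_a(a^2-1)\le2n\lambda$. With $w=nx^2$, inequality (5) and concavity give

$$
\frac{\mathbb E_xS_\tau^2}{\mathbb E_x\tau}=\sum_a\omega_a\,ax\coth(ah)
\le\kappa(2\lambda w)\le1-\lambda+\lambda\kappa(2w).
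$$

Put $G(x)=\mathbb E_x\tau/(bD)$. By (1),

$$
G(x)=\frac{g(x)}{Dx}=\int_0^1(1-x^2r^2)^n\,dr\le\int_0^1e^{-wr^2}dr.
$$

Inequality (6) therefore gives $G(x)\kappa(2w)\le2-G(x)$. Consequently,

$$
\frac{\mathbb E_xS_\tau^2}{bD}\le2\lambda-(2\lambda-1)G(x). \tag{7}
$$

Symmetry and continuity extend (7) to $[-1,1]$. Average over $\Pi$ and write $\bar G$ for the mean of $G$. Then

$$
\mathbb E_\Pi\tau\cdot\mathbb E_\Pi(S_\tau/b)^2\le D^2\bar G\{2\lambda-(2\lambda-1)\bar G\}\le\frac{\lambda^2D^2}{2\lambda-1}.\qquad∎
$$

### A.4 Proof of Theorem 4.1: choice of rule

We construct, for each $K$, a rule satisfying (3) with $\gamma=\gamma_K$. Each rule has $b^2\le4K/3$ and stops no later than the first time $|S|=3b$.

Suppose $\psi_j\le\bar\psi_j$, with $\bar\psi_j$ nondecreasing, and put $\Lambda=D^{-1}\sum_{j\le n}c_j\bar\psi_j$. Since $z^j$ is nonincreasing, Chebyshev's sum inequality and Proposition 4.2 give $\mathbb E_xS_\tau^3\le\Lambda\,\mathbb E_xS_\tau$ for $x>0$. Proposition 4.3 with $\lambda=1$ or $\lambda=1.1$ yields

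$$
\Lambda\le K\ \Longrightarrow\ \gamma=1,\qquad
\Lambda\le1.1K-0.1\ \Longrightarrow\ \gamma=\tfrac{121}{120}. \tag{8}
$$

**Bounding the heights.** Assume $b\ge5$ and $t:=K/b^2\le1.64$. For $j\ge b$, reflection and the inequality $(1-v)/(1+v)\le e^{-2v}$ give

$$
1-p_j\le2\,\frac{\binom{2j}{j+b}}{\binom{2j}j}=2\prod_{i=1}^b\frac{j+1-i}{j+i}\le2\exp\Bigl(-\frac{2b^2}{2j+1}\Bigr).
$$

For $j<b$ we have $p_j=1$. Hence, for all $j\le n$,

$$
a_j^2\le b^2F\Bigl(\frac{2j+1}{b^2}\Bigr),\qquad F(u)=(1-2e^{-2/u})^{-2}.
$$

Since $\sqrt{F(1.64)}<2.45$, every height is at most $3b$.

The function $F$ is increasing and convex on $(0,2]$. Indeed, with $y=2e^{-2/u}$, the sign of $F''$ is that of $3y/(1-y)+1-u$. This is positive for $u\le1$, and also for $1\le u\le2$, where $y>1/4$.

The variable $A_j$ has variance at most $1/4$ and third central moment at most $1/10$. Thus $\psi_j\le a_j^2+0.8$, and we may take $\bar\psi_j=b^2F\{(2j+1)/b^2\}+0.8$.

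**Averaging the heights.** Let $J$ have probabilities $c_j/D$ on $\{0,\dots,n\}$. Let $U$ be uniform on $[0,1]$, and let $Y$ be the least odd integer at least $KU^2$. Because $D_j^2/(2j+1)$ decreases,

$$
\mathbb P(J\le j)=D_j/D\ge\sqrt{(2j+1)/K}=\mathbb P(Y\le2j+1).
$$

So $Y$ stochastically dominates $2J+1$.

Given $Y=2j+1$, the mean of $KU^2$ is $1/3$ for $j=0$ and $(4j+\sqrt{4j^2-1})/3$ for $j\ge1$. In both cases it is at least $Y-1.1$. Conditional Jensen's inequality gives

$$
\Lambda\le b^2\,\mathcal I(t,\,1.1/b^2)+0.8,\qquad \mathcal I(t,s)=\int_0^1F(tr^2+s)\,dr. \tag{9}
$$

The function $\mathcal I$ is convex in $t$ and increasing in $s$. Its integrand is convex in $r$, so the trapezoidal rule bounds it from above. Twenty equal panels give these bounds.

| $(t,s)$ | $(1.3,\,0.011)$ | $(1.6,\,0.011)$ | $(1.16,\,0.044)$ | $(1.64,\,0.044)$ |
|---|---|---|---|---|
| Upper bound on $\mathcal I(t,s)$ | 1.286 | 1.579 | 1.223 | 1.696 |

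**Budgets $K\ge131$.** The first two entries and convexity give $\mathcal I(t,0.011)+0.008\le t$ on $[1.3,1.6]$. By (9), $\Lambda\le K$ whenever $b\ge10$ and $1.3b^2\le K\le1.6b^2$. These intervals overlap, since $1.3(b+1)^2<1.6b^2$, and they cover $[130,\infty)$.

**Budgets $29\le K\le129$.** The last two entries give $\mathcal I(t,0.044)+0.036\le1.1t$ on $[1.16,1.64]$. Hence $\Lambda\le1.1K-0.1$ whenever $b\ge5$ and $1.16b^2\le K\le1.64b^2$. The choices $b=5,\dots,9$ cover every odd budget in this range.

**Budgets $5\le K\le27$.** Appendix B.1 evaluates (8) directly, and Appendix B.2 treats $K=7,9$.

**Budget $K=3$.** Take $b=2$, so that $A_0=A_1=2$. Then $\mathbb E_x\tau=2+z$ and $\mathbb E_x(S_\tau/2)^2=1-z^2/4$. With $\bar z=\mathbb E_\Pi z$, Jensen's inequality bounds the product in (3) by

$$
(2+\bar z)(1-\bar z^2/4)\le\frac{64}{27}=\frac{256}{243}D^2 .
$$

### A.5 Proof of Theorem 4.1: a fixed total number of calls

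Let $f$ be any score with $|f|\le|S_\tau|/b\le3$ and mean $\theta\in[-1,1]$. For (2), take $f=S_\tau/b$ and $\theta=2V_n-1$. Write $\bar\tau=\mathbb E_\Pi\tau$. By (3), $\operatorname{Var}f\le\gamma_KD^2/\bar\tau$.

**Length of one example.** From any starting point, the mean time to leave $(-3b,3b)$ is at most $36b^2\le L:=48K$. For $x\ge0$, this holds because $(S_t+3b)^2-t$ is a submartingale until exit. Negative $x$ is symmetric. Thus the conditional mean of the remaining length is always at most $L$.

The number $\binom\tau k$ counts the tuples $0\le t_1<\dots<t_k<\tau$. Summing over the last index and conditioning, repeatedly, gives $\mathbb E\binom\tau k\le\bar\tau L^{k-1}$. Hence

$$
\mathbb E(1+u)^\tau\le\exp\Bigl(\frac{u\bar\tau}{1-uL}\Bigr),\qquad0<u<1/L. \tag{10}
$$

**Number of examples.** For the analysis, complete the last example. This gives independent, identically distributed pairs $(\tau_i,f_i)$ and the bounded stopping time $N=\min\{k:\tau_1+\dots+\tau_k\ge T\}$. For $0<\delta\le1/2$, apply Markov's inequality and (10) with $u=\delta/(2L)$:

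$$
\mathbb P\Bigl\{N\le\frac{(1-\delta)T}{\bar\tau}\Bigr\}
\le\exp\Bigl\{Tu\,\frac{1-\delta}{1-\delta/2}-T\log(1+u)\Bigr\}
\le e^{-\delta^2T/(8L)}.
$$

The last step uses $(1-\delta)/(1-\delta/2)\le1-\delta/2$ and $\log(1+u)\ge u-u\delta/4$.

**Error.** Put $M=\sum_{i\le N}(f_i-\theta)$. Completing the last example costs at most $L$ calls on average. Wald's two identities therefore give

$$
\bar\tau\,\mathbb EN\le T+L,\qquad
\mathbb EM^2=\operatorname{Var}f\cdot\mathbb EN\le\frac{\gamma_KD^2(T+L)}{\bar\tau^2}.
$$

The actual procedure gives an unfinished example a score in $[-3,3]$, which changes the sum by at most 6. The clipped average $\hat\theta$ thus satisfies $|\hat\theta-\theta|\le\min\{2,(|M|+6)/N\}$. Since $\bar\tau\le L$,

$$
\mathbb E(\hat\theta-\theta)^2\le\frac{\bigl\{\sqrt{\gamma_KD^2(T+L)}+6L\bigr\}^2}{(1-\delta)^2T^2}+4e^{-\delta^2T/(8L)}.
$$

Choose $\delta^2=16(L/T)\log(T/K)$, which is at most $1/4$ when $T/K$ is large. The last term is then $4(K/T)^2$. Using $L=48K$ and $D^2\ge2K/\pi$, and dividing by four, proves the upper bound. Proposition 3.1 gives the matching limit when $\gamma_K=1$. ∎

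### A.6 Proof of Theorem 5.1

**A common number of calls.** Perturb the uniform density by small positive and negative multiples of the shifted Legendre polynomial of degree $K$. The two laws share their first $K-1$ moments. They have different values of $V_n$, because $P_n$ has degree exactly $K$. With fewer than $K$ calls per example they are indistinguishable, so the risk is bounded away from zero.

With at least $K$ calls per example, there are at most $N=\lfloor T/K\rfloor$ examples. For laws on $\{0,1\}$, these amount to $N$ Bernoulli observations with mean $V_n$. The minimax squared risk for that problem is $1/\{4(1+\sqrt N)^2\}$ (Hodges and Lehmann, 1950). Direct voting has risk at most $1/(4N)$. This proves the first limit.

**Information in a batch.** Put $\alpha=3K$ and $\Pi_0=\mathrm{Beta}(\alpha/2,\alpha/2)$. Expectations below are under $\Pi_0$. Let $\varphi_k(x)$ be its orthonormal polynomials, with positive leading coefficients, and let $Y$ count the correct calls in a batch of size $m$.

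We use the beta-binomial spectral decomposition (Diaconis, Khare and Saloff-Coste, 2008). It states that the variables $\mathbb E[\varphi_k\mid Y]$ are orthogonal, with second moments

$$
\beta_k=\prod_{i=0}^{k-1}\frac{m-i}{m+\alpha+i}.
$$

Set $\xi=\varphi_1-2\varphi_3$ and $d\Pi_\theta=(1+\theta\xi)\,d\Pi_0$, for $|\theta|\le\varepsilon<1/\|\xi\|_\infty$. The batch has likelihood ratio $1+\theta\,\mathbb E[\xi\mid Y]$. Its Fisher information is therefore at most $(\beta_1+4\beta_3)/(1-\varepsilon\|\xi\|_\infty)$. With $r=m/(m+\alpha)$,

$$
\beta_1+4\beta_3\le r+4r^3\le\frac r{1-r}=\frac m\alpha,
$$

because $(1+4r^2)(1-r)=1-r(1-2r)^2\le1$.

Each batch size is chosen before its example is observed. By the chain rule for Fisher information, the whole procedure has information at most $T/\{\alpha(1-\varepsilon\|\xi\|_\infty)\}$. Apply (4), let $T\to\infty$, and then let $\varepsilon\to0$:

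$$
\liminf_{T\to\infty}TR_K^{\rm pre}(T)\ge\frac\alpha4\,(\mathbb E[\xi g])^2 . \tag{11}
$$

**Change in accuracy.** The density of $x$ is proportional to $z^{\alpha/2-1}$. Integration by parts and (1) give

$$
\mathbb E[xz^kg]=\frac{D\,\mathbb Ez^{n+k+1}}{\alpha+2k},\qquad
\mathbb Ez^{k}=\prod_{i=0}^{k-1}\frac{\alpha+2i}{\alpha+2i+1}. \tag{12}
$$

The square of the $i$th factor is at least $(\alpha+2i-1)/(\alpha+2i+1)$. Hence $(\mathbb Ez^{n+1})^2\ge(\alpha-1)/(\alpha+K)$. Since $\varphi_1=\sqrt{\alpha+1}\,x$,

$$
\alpha\,(\mathbb E[\varphi_1g])^2\ge D^2\frac{\alpha^2-1}{\alpha(\alpha+K)}=\frac34\Bigl(1-\frac1{9K^2}\Bigr)D^2 .
$$

The cubic polynomial is

$$
\varphi_3=(\alpha+3)\sqrt{\frac{(\alpha+1)(\alpha+5)}{6\alpha}}\,\Bigl(x^3-\frac{3x}{\alpha+3}\Bigr).
$$

Writing $x^3=x-xz$ in (12) gives

$$
\frac{\mathbb E[x^3g]}{\mathbb E[xg]}=\frac{3\alpha+2K+4}{(\alpha+2)(\alpha+K+2)}.
$$

Since $\alpha(\alpha+5)\ge(\alpha+2)^2$, it follows that

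$$
-\frac{\mathbb E[\varphi_3g]}{\mathbb E[\varphi_1g]}
=\frac{(K-1)\sqrt{\alpha(\alpha+5)}}{\sqrt6\,(\alpha+2)(\alpha+K+2)}
\ge\frac{K-1}{2\sqrt6\,(2K+1)}.
$$

Substitution in (11) gives the factor $\eta_K$. ∎

## Appendix B. Computation details

### B.1 Tie rules at small budgets

Write $p_j=N_j/\binom{2j}j$, where $N_j$ counts paths of length $2j$ from zero to zero inside $(-b,b)$. Then $N_0=1$ and $N_1=2$. For $b=2$, $N_j=2^j$. For $b=3$, $N_j=2\cdot3^{j-1}$ when $j\ge1$. For $b=4$, $N_{j+1}=4N_j-2N_{j-1}$. With $k=\lfloor a_j\rfloor$,

$$
\psi_j=3k^2+3k+1-\frac{k(k+1)(2k+1)}{a_j}.
$$

Rounding upward gives the following nondecreasing bounds.

| $b$ | $\bar\psi_0,\bar\psi_1,\dots$ |
|---|---|
| 2 | 4, 4, 9 |
| 3 | 9, 9, 9, 11.8, 15.4, 22.43, 33.15, 50.05 |
| 4 | 16, 16, 16, 16, 17.29, 19.58, 22.43, 26, 31.83, 38.51, 47.50, 59.63, 75.05, 94.96 |

The largest heights in the three rows are 3, 8 and 10, all below $3b$. The weighted averages satisfy these bounds.

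| $K$ | 5 | 11 | 13 | 15 | 17 | 19 | 21 | 23 | 25 | 27 |
|---|---|---|---|---|---|---|---|---|---|---|
| $b$ | 2 | 3 | 3 | 3 | 4 | 4 | 4 | 4 | 4 | 4 |
| $\Lambda\le$ | 5 | 11.2 | 12.9 | 15.4 | 18.4 | 19.5 | 20.8 | 22.5 | 24.6 | 27.2 |

In each column, (8) gives the stated $\gamma_K$.

### B.2 Seven and nine votes

Take $b=2$. Let state $(s,j)$ mean that $|S|=s$ and that the less frequent outcome has occurred $j$ times. Given weights $w(s,j)$, define the inflow to a state as

$$
\mathrm{in}(s,j)=\begin{cases}
1,&s=j=0,\\
2w(1,j-1),&s=0,\ j\ge1,\\
w(s-1,j)+w(s+1,j-1),&s\ge1.
\end{cases}
$$

At a reachable state, continue with probability $w(s,j)/\mathrm{in}(s,j)$. The weights are listed below, and unlisted weights are zero. No weight exceeds its inflow, and the absolute lead never continues past five.

Put $y=q(1-q)=z/4$. By induction, the probability of continuing from state $(s,j)$ with lead $+s$ is $w(s,j)y^jq^s$. For lead $-s$, replace $q^s$ by $(1-q)^s$. Summing these probabilities, with ties counted once, gives the last column.

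| Budget | $j$ | $w(0,j),w(1,j),\dots$ | Contribution to $\mathbb E_x\tau$ |
|---|---|---|---|
| both | 0 | 1, 1 | $2$ |
| both | 1 | 2, 2 | $4y$ |
| both | 2 | 4, 4, 4 | $12y^2-8y^3$ |
| both | 3 | 8, 12, 12, 12, 4 | $48y^3-76y^4+8y^5$ |
| 7 | 4 | 24, 36, 16 | $76y^4-32y^5$ |
| 7 | 5 | 24 | $24y^5$ |
| 9 | 4 | 24, 36, 48, 52, 52, 4 | $216y^4-480y^5+124y^6$ |
| 9 | 5 | 72, 120, 172, 108 | $472y^5-668y^6$ |
| 9 | 6 | 240, 304 | $544y^6$ |

For each budget the total is $2\sum_{j\le n}\binom{2j}jy^j$. Wald's identity and (1) give $\mathbb E_xS_\tau=2g(x)$.

Next, $|q^s-(1-q)^s|\le|x|$ for $s\ge1$. Hence

$$
\mathbb E_xS_\tau^2-\mathbb E_x\tau=2x\,\mathbb E_x\sum_{t<\tau}S_t\le2x^2W(z),\qquad
W(z)=\sum_{s,j}s\,w(s,j)\,(z/4)^j.
$$

We also have

$$
2D-\mathbb E_x\tau=x^2H(z),\qquad H(z)=2\sum_{j<n}(D-D_j)z^j .
$$

The partial sums of the coefficients, multiplied by 256, are as follows.

| Budget | $W$ | $H$ |
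|---|---|---|
| 7 | 256, 384, 576, 928, 996 | 608, 960, 1120 |
| 9 | 256, 384, 576, 928, 1444, 1641, 1660 | 748, 1240, 1540, 1680 |

Each sequence is constant after its last entry. Every partial sum of $H-W$ is nonnegative, so summation by parts gives $W\le H$ on $[0,1]$. Therefore $\mathbb E_xS_\tau^2+\mathbb E_x\tau\le4D$. This is (7) with $\lambda=1$ and $b=2$, and it yields (3) with $\gamma=1$. ∎
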